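# Optimal constant and optimal increment distribution of the random walk Metropolis algorithm in high dimension with heavy-tailed target distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

For heavy-tailed scale mixtures of the normal distribution in dimension $d$, Kamatani showed that the Gaussian random walk Metropolis (RWM) algorithm has rate $d^2$ and that no symmetric increment distribution has rate $d^{2-\epsilon}$. He left open which increment distribution is best. We answer this question. Under a logarithmic moment condition, the smallest mean squared error of a run of length $M\gg d^2$, over all symmetric increment distributions, is $(V^*+o(1))d^2/M$. Here $V^*$ is the value of an explicit one-dimensional convex problem, whose unique solution gives the optimal law of the increment length. Suppose that the target has tail index $\nu$ and that we estimate, for example, the probability of an interval. If $\nu<4$, the optimal law has tail index exactly $\nu/2$. Every Gaussian increment is then strictly suboptimal, by an unbounded factor when $\nu\le2$. If $\nu>4$, the optimal law is discrete and bounded. We also characterize the mixing distributions for which the rate $d^2$ can be attained.

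**Keywords:** Markov chain; Monte Carlo; Consistency; Optimal scaling; Dirichlet form

## 1 Introduction

To run the random walk Metropolis (RWM) algorithm on $\mathbb R^d$, one has to choose a symmetric increment distribution. Every choice preserves the target, but the accuracy of the resulting estimates varies widely. High-dimensional asymptotics gives a way to compare the choices.

For light-tailed product targets, Roberts et al. [1997] found the best scale of a Gaussian increment and showed that order $d$ iterations are needed. Sherlock and Roberts [2009] and Neal and Roberts [2011] considered other increments, using the expected squared jumping distance. For heavy-tailed targets in a fixed dimension, Jarner and Roberts [2007] showed that heavy-tailed increments improve the polynomial rate of convergence. Randomized step sizes were recently studied by Grazzi et al. [2026].

Kamatani [2014] treated heavy tails and high dimension together; see also Kamatani [2020]. His targets are scale mixtures of the normal distribution with a smooth positive mixing density. His Theorems 3.3 and 3.4 state that Gaussian increments give weak consistency with rate $d^2$, and that no symmetric increment gives rate $d^{2-\epsilon}$. In his Section 3.3 he asks for the optimal increment distribution beyond the rate, and points to the variety of possible limit processes as the obstacle.

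Two other results bear on the exponent. Caracciolo et al. [1994] bounded the autocorrelation time of the log density from below by a multiple of its variance. For the Student distribution this gives order $d^2$ for that particular observable, with no loss of $\epsilon$. Qin [2026] proved nonasymptotic upper bounds for scale mixtures, including a warm-start mixing time $O(d^{2+2/\nu})$ for the Student distribution with $\nu$ degrees of freedom. Neither result determines the optimal constant or the optimal increment.

In this paper we determine both. The competing increments need not be rotationally invariant, and they need not have densities or moments. The answer changes the practical conclusion of the rate theorem. For every non-Gaussian rotationally symmetric stable target, and for Student targets with $\nu\le2$, heavy-tailed increments beat all Gaussian increments by a factor that tends to infinity. This happens as soon as the run length is of larger order than $d^2$.

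We do not identify any limit process. The lower bound uses radial test functions, as in Caracciolo et al. [1994], within the variational approach of Kipnis and Varadhan [1986]. For the upper bound we split the Dirichlet form over the mixture components, as in Ge et al. [2018] and Qin [2026]. Those papers then connect the components through their overlap. We instead differentiate in the scale and prove an inequality with an asymptotically exact constant for the derivative (Lemma 4.2).

Section 2 gives the setting, Section 3 the results and Section 4 the proofs. Auxiliary lemmas are in Sections A–C.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $x^+=\max\{x,0\}$, and $\pi_k$ for the projection onto the first $k$ coordinates. Throughout, $d\ge5$, $G\sim N_d(0,I_d)$ and $\xi\sim N(0,1)$. The relation $A\asymp B$ means that $A/B$ stays between two positive constants. The constants $c,C>0$ may change from line to line. We set $0/0=0$ and $x/0=\infty$ for $x>0$.

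## 2 Efficiency of high-dimensional MCMC

### 2.1 Assumptions for the target distribution

Let $Q$ be a probability measure on $(0,\infty)$ that does not depend on $d$, and let $Y\sim Q$ be independent of $G$. Put $U=\frac12\log Y$ and let $\Pi$ be the law of $U$. The target $P_d$ is the law of $e^UG$. Its density $p_d(x)$ is a decreasing function of $\|x\|$.

Let $q$ and $\rho$ be the densities of the absolutely continuous parts of $Q$ and $\Pi$, so that $\rho(u)=2e^{2u}q(e^{2u})$. Singular parts are allowed. The following assumptions are used only where they are named.

**Assumption 1.** For every $\epsilon>0$ there is a compact interval $I\subset(0,\infty)$ with $Q(I)>1-\epsilon$ and $\int_I q(y)^{-1}dy<\infty$.

This is equivalent to the same condition on $(\Pi,\rho)$. It holds whenever $q$ is positive and continuous, and in particular under the assumption of Kamatani [2014].

**Assumption 2.** $Q$ has a positive continuous density $q$, which is nondecreasing near $0$ and satisfies $q(y)\asymp y^{-1-\nu/2}$ as $y\to\infty$, for some $\nu>0$.

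**Example 1** (Student $t$-distribution). With $\nu$ degrees of freedom, $q(y)\propto y^{-1-\nu/2}e^{-\nu/(2y)}$, and Assumption 2 holds.

**Example 2** (Stable distribution). For the rotationally symmetric $\alpha$-stable law with $0<\alpha<2$, $Q$ is a one-sided $\alpha/2$-stable law. Its density is continuous, positive and unimodal, vanishes at $0$, and is asymptotic to $cy^{-1-\alpha/2}$ (Sato [1999], Sections 14 and 53). Thus Assumption 2 holds with $\nu=\alpha$.

### 2.2 Mean squared error and weak consistency

Let $\mathcal S_d$ be the set of probability measures on $\mathbb R^d$ that are invariant under $x\mapsto-x$. For $S_d\in\mathcal S_d$, the chain $\mathrm{RWM}(P_d,S_d)$ starts from $X_0\sim P_d$. From $x$ it draws $W\sim S_d$ and moves to $x+W$ with probability $\min\{1,p_d(x+W)/p_d(x)\}$; otherwise it stays at $x$. For a bounded measurable $f:\mathbb R^k\to\mathbb R$, with $k$ fixed, put

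$$R_d(f,S_d,M)=\mathbb E\Big[\Big(\frac1M\sum_{m=0}^{M-1}f\circ\pi_k(X_m)-P_d(f\circ\pi_k)\Big)^2\Big].$$

**Definition 1** (Kamatani [2014]). $\mathrm{RWM}(P_d,S_d)$ is *weakly consistent with rate* $T_d$ if $R_d(f,S_d,M_d)\to0$ for every $k$, every bounded continuous $f$, and every $M_d\to\infty$ with $M_d/T_d\to\infty$, and if the same holds for any other choice of $k$ coordinates in each dimension.

The *length distribution* $\Lambda_d$ of $S_d$ is the law of $\|W\|$ restricted to $(0,\infty)$. It belongs to the set $\mathcal M$ of measures on $(0,\infty)$ with mass at most one. We give $\mathcal M$ the vague topology, in which it is compact and metrizable. For a probability measure $\Lambda\in\mathcal M$, set

$$S_d[\Lambda]=\int N_d(0,l^2I_d/d)\,\Lambda(dl).$$

The length distribution of $S_d[\Lambda]$ converges to $\Lambda$. The usual Gaussian increment is $S_d[\delta_l]$.

### 2.3 The limiting variance

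For $\sigma>0$, $\Lambda\in\mathcal M$ and $u\in\mathbb R$, define

$$\mu(\sigma)=2\,\mathbb E[Z^2,\,Z<0],\quad Z=\sigma\xi+\frac{\sigma^2}2,\qquad a_\Lambda(u)=\int\mu(le^{-u})\,\Lambda(dl).$$

The function $\mu$ is $\mu_2$ in Kamatani [2014]. The next lemma is proved in Section A.

**Lemma 2.1.**

(a) $\mu(\sigma)/\sigma^2$ is decreasing and tends to $1$ as $\sigma\to0$. Also $\int_0^\infty\mu(\sigma)\sigma^{-1}d\sigma=1$ and
$$2^{-3/2}\sigma^2e^{-\sigma^2/4}\le\mu(\sigma)\le\sigma^2e^{-\sigma^2/8}<3.\tag{2.1}$$

(b) $\mu$ extends to an entire function, and $|\mu(z)|\le|z|^2e^{-|z|^2/16}$ for $|\arg z|\le\pi/6$.

(c) If $a_\Lambda=a_{\Lambda'}$ on a set of positive Lebesgue measure, then $\Lambda=\Lambda'$.

Thus $a_\Lambda$ is continuous, is less than $3$, has integral at most $1$, and is positive unless $\Lambda=0$. The function $e^{2u}a_\Lambda(u)$ is nondecreasing. For each $u$, the map $\Lambda\mapsto a_\Lambda(u)$ is continuous.

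For a bounded function $g$ on $\mathbb R^d$, let $\bar g(u)=\mathbb E[g(e^uG)]$. We identify $f$ with $f\circ\pi_k$, so $\bar f$ does not depend on $d$. For a bounded $h$ with $\Pi(h)=0$, let $F_h(u)=\mathbb E[h(U),\,U>u]$. Set

$$h_f=\bar f-\Pi(\bar f),\qquad F=F_{h_f},\qquad w=\frac{4F^2}{\rho},$$

$$V(f,\Lambda)=\int_{\mathbb R}\frac{w(u)}{a_\Lambda(u)}\,du,\qquad V^*(f)=\inf_{\Lambda\in\mathcal M}V(f,\Lambda)\in[0,\infty].\tag{2.2}$$

The functional $V(f,\cdot)$ is convex. Adding mass does not increase it, so the infimum may be restricted to probability measures.

## 3 Main results

### 3.1 The optimal constant

The length distribution alone gives a lower bound for the error, and rotationally invariant increments attain that bound.

**Proposition 3.1.** Let $Q$ be arbitrary and let $f$ be bounded and measurable. Let $S_d\in\mathcal S_d$ satisfy $\Lambda_d\to\Lambda$ in $\mathcal M$.

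(a) If $M_d/d^2\to\infty$, then
$$\liminf_{d\to\infty}\frac{M_d}{d^2}R_d(f,S_d,M_d)\ge V(f,\Lambda).$$

(b) If each $S_d$ is rotationally invariant and $\Lambda\ne0$, then for every $t>0$,
$$\limsup_{d\to\infty}\ t\,R_d(f,S_d,\lceil td^2\rceil)\le V(f,\Lambda).$$

In case (b), a diagonal argument shows that (a) is an equality for some sequence with $M_d/d^2\to\infty$. A logarithmic moment lets us treat all such run lengths. The following is our main theorem.

**Theorem 3.1.** Suppose that $\mathbb E|\log Y|^p<\infty$ for some $p>1$, and let $f$ be bounded and measurable. Then, for every sequence with $M_d/d^2\to\infty$,

$$\lim_{d\to\infty}\ \frac{M_d}{d^2}\inf_{S_d\in\mathcal S_d}R_d(f,S_d,M_d)=V^*(f).$$

Moreover, there are scale mixtures of normal distributions $S_d^*$, not depending on the run length, such that

$$\lim_{d\to\infty}\ \sup_{M\ge1}\frac M{d^2}R_d(f,S_d^*,M)=V^*(f).$$

The same estimates give a necessary and sufficient form of the rate theorem.

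**Theorem 3.2.** Suppose that $Q$ is not a point mass.

(a) If $\mathrm{RWM}(P_d,S_d)$ is weakly consistent with rate $T_d$, then $\liminf T_d/d^2>0$.

(b) Some sequence $S_d\in\mathcal S_d$ has rate $d^2$ if and only if Assumption 1 holds.

(c) Under Assumption 1, a rotationally invariant sequence $S_d$ has rate $d^2$ if and only if the zero measure is not a limit point of $\Lambda_d$.

### 3.2 The optimal increment distribution

The next result is an equivalence theorem of the kind that Kiefer and Wolfowitz [1960] introduced for experimental design.

**Proposition 3.2.** Suppose that $0<V^*(f)<\infty$. Then (2.2) has a unique minimizer $\Lambda^*$. It is the only probability measure $\Lambda$ such that

$$\int\mu(le^{-u})\frac{w(u)}{a_\Lambda(u)^2}\,du\le V(f,\Lambda)<\infty\quad\text{for all }l>0.\tag{3.1}$$

Equality holds for $\Lambda^*$-almost every $l$. If $S_d\in\mathcal S_d$, $M_d/d^2\to\infty$ and $M_dd^{-2}R_d(f,S_d,M_d)\to V^*(f)$, then the law of $\|W\|$ converges weakly to $\Lambda^*$.

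For polynomial tails we can describe $\Lambda^*$. We consider functions that are sensitive to the tail, in the sense that

$$\lim_{u\to\infty}h_f(u)\ \text{ exists and is not zero.}\tag{3.2}$$

Examples are the indicator of a bounded set of positive Lebesgue measure, and $1\{x_1\le b\}$ with $b\ne0$.

**Theorem 3.3.** Suppose that Assumption 2 and (3.2) hold. Then Theorem 3.1 applies and $0<V^*(f)<\infty$.

(a) If $\nu<4$, then $\Lambda^*((l,\infty))\asymp l^{-\nu/2}$ as $l\to\infty$.

(b) If $\nu=4$, then $\Lambda^*$ has a finite second moment.

(c) If $\nu>4$, then the support of $\Lambda^*$ is bounded and has no accumulation point in $(0,\infty)$. For the Student distribution it is a finite set.

In particular, the optimal length has infinite variance exactly when $\nu<4$. In that range no tuning of a Gaussian increment is sufficient.

**Theorem 3.4.** Suppose that Assumption 2 holds with $\nu<4$, that $f$ satisfies (3.2), and that $M_d/d^2\to\infty$. With $\Sigma$ ranging over all $d\times d$ covariance matrices,

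$$\liminf_{d\to\infty}\ \frac{\inf_\Sigma R_d(f,N_d(0,\Sigma),M_d)}{\inf_{S_d\in\mathcal S_d}R_d(f,S_d,M_d)}>1.$$

If $\nu\le2$, the ratio tends to infinity.

### 3.3 Discussion

- The exponent $\nu/2$ comes from a square-root rule. Since $\int a_\Lambda\le1$, the Cauchy–Schwarz inequality gives $V^*(f)\ge(\int\sqrt w)^2$, and equality would need $a_\Lambda\propto\sqrt w\asymp e^{-\nu u/2}$. But $a_\Lambda$ cannot decay faster than $e^{-2u}$. The two exponents meet at $\nu=4$.

- Theorem 3.4 is consistent with the rate optimality of Gaussian increments. Weak consistency asks only that the error tend to zero when $M\gg d^2$. It does not ask that the error be of order $d^2/M$. Theorem 3.4 shows that the benefit of heavy tails, known in fixed dimension from Jarner and Roberts [2007], is already present just beyond the time scale $d^2$.

- Without rotational invariance, $\|X_m\|$ need not be a Markov chain, contrary to Lemma 2.4 of Kamatani [2014]. With increments $\pm e_1$, for example, one accepted move reveals the absolute value of the first coordinate. Our proofs use no Markov property of the radius.

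- We treat stationary chains and normal scale mixtures only. The minimizer depends on $f$ and $Q$, and we characterize it by (3.1) rather than by a closed formula. We do not determine the optimal error when $M/d^2$ has a finite positive limit.

## 4 Proofs

By scaling we may assume $|f|\le1$. We write $R$ for $R_d(f,S_d,M)$ when the arguments are clear.

**Dirichlet forms.** The chain is reversible, with Dirichlet form

$$\mathcal E(g)=\frac12\iint\{g(x+v)-g(x)\}^2\min\{p_d(x),p_d(x+v)\}\,dx\,S_d(dv).$$

The minimum is attained at the point of larger norm. As in Sherlock and Roberts [2009], the substitution $(x,v)\mapsto(x+v,-v)$ reduces the integral to inward moves. For a radial function $g$ and independent $X\sim P_d$, $W\sim S_d$, it gives

$$\mathcal E(g)=\mathbb E\big[\{g(X+W)-g(X)\}^2,\ \|X+W\|<\|X\|\big].\tag{4.1}$$

Let $K^\sigma$ and $\mathcal E^\sigma$ be the kernel and the Dirichlet form for the target $N_d(0,I_d)$ and increments uniform on the sphere of radius $\sigma$. Put $g_u(x)=g(e^ux)$. Every normal component of $p_d$ is also smaller at the point of larger norm, so the minimum commutes with mixing. Hence, for rotationally invariant $S_d$,

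$$\mathcal E(g)=\iint\mathcal E^{le^{-u}}(g_u)\,\Lambda_d(dl)\,\Pi(du).\tag{4.2}$$

**Two identities.** Let $H(x)=\|x\|^2-d$. Differentiating the normal density shows that, for bounded $g$, the function $\bar g$ is continuously differentiable and

$$\bar g'(u)=\mathbb E[H(G)g_u(G)].\tag{4.3}$$

Let $h$ be bounded with $\Pi(h)=0$, and let $\chi$ be bounded and continuously differentiable. If $\chi'$ or $F_h$ has compact support, Fubini's theorem gives

$$\Pi(h\chi)=\int F_h(u)\chi'(u)\,du.\tag{4.4}$$

In the second case we use that $h=0$ $\Pi$-almost everywhere outside a compact set.

### 4.1 Proof of Proposition 3.1

**Lemma 4.1.** For each $\varphi\in C_c(\mathbb R)$ there is a sequence $\epsilon_d\to0$ such that, for all $S_d\in\mathcal S_d$ and all $M\ge1$,

$$\Big(\int F\varphi\,du\Big)^2-\epsilon_d\le\Big(R+\frac1M\Big)\Big\{\Big(\int|\varphi|\,du\Big)^2+\frac M{4d^2}\Big(\int a_{\Lambda_d}\varphi^2\,d\Pi+\epsilon_d\Big)\Big\}.$$

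*Proof.* Put $\chi(u)=\int_{-\infty}^u\varphi$, $r(x)=\frac12\log(\|x\|^2/d)$ and $g=\chi\circ r$. Let $X=e^UG$. Since $r(X)-U\to0$ in probability, (4.4) gives

$$\operatorname{Cov}_{P_d}(f,g)\to\Pi(h_f\chi)=\int F\varphi\,du.$$

Also $\operatorname{Var}_{P_d}(g)\le(\int|\varphi|)^2$. By Lemma B.1(a), it remains to show that, uniformly in $S_d$,

$$d^2\mathcal E(g)\le\frac12\int a_{\Lambda_d}\varphi^2\,d\Pi+o(1).\tag{4.5}$$

Condition on $U$ and on $W\ne0$. Set

$$\sigma=e^{-U}\|W\|,\quad \xi=\langle G,W\rangle/\|W\|,\quad B=\|G\|^2-\xi^2,\quad Z=\sigma\xi+\sigma^2/2.$$

Conditionally, $\xi\sim N(0,1)$ and $B\sim\chi^2_{d-1}$ are independent, whatever $S_d$ is. We have

$$e^{-2U}\|X\|^2=B+\xi^2,\qquad e^{-2U}\|X+W\|^2=B+(\xi+\sigma)^2=B+\xi^2+2Z.$$

So the move is inward exactly when $Z<0$. In that case $|Z|\le\xi^2/2$ and $|r(X+W)-r(X)|\le|Z|/B$. Moreover, both values of $r$ lie within

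$$\eta=\tfrac12\max\{|\log(B/d)|,\ |\log((B+\xi^2)/d)|\}$$

of $U$. Let $\omega$ be the modulus of continuity of $\varphi$, so that $\omega\le2\|\varphi\|_\infty$. On $\{Z<0\}$ the mean value theorem gives

$$\begin{aligned}d^2\{g(X+W)-g(X)\}^2&\le(d/B)^2Z^2\{|\varphi(U)|+\omega(\eta)\}^2\\&\le Z^2\varphi(U)^2+\frac{\xi^4}4\Big\{9\|\varphi\|_\infty^2\,|(d/B)^2-1|+4\|\varphi\|_\infty\,\omega(\eta)\Big\}.\end{aligned}$$

The last term is a function of $(\xi,B)$ only. Its expectation tends to zero, because $(d/B)^2\to1$ in $L^1$ and $\eta\to0$ in probability. The first term has expectation $\frac12\int a_{\Lambda_d}\varphi^2d\Pi$ on $\{Z<0\}$. Now (4.5) follows from (4.1). $\square$

The upper bound rests on two inequalities for the normal target. For Gaussian increments, the first is known from Andrieu et al. [2024]. The second supplies the exact constant.

**Lemma 4.2.** For each $\delta>0$ there is a constant $C_\delta$ such that, for all $d$, all $\sigma$ with $\mu(\sigma)\ge\delta$, and all bounded $g$,

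$$\operatorname{Var}g(G)\le C_\delta\,d\,\mathcal E^\sigma(g),\tag{4.6}$$

$$\mu(\sigma)\,\mathbb E[H(G)g(G)]^2\le2d^2(1+C_\delta d^{-1/2})^2\,\mathcal E^\sigma(g).\tag{4.7}$$

*Proof.* The set $\{\mu\ge\delta\}$ is compact in $(0,\infty)$, so (4.6) follows from Lemma C.1.

For (4.7), we show that $H$ is nearly an eigenfunction of $K^\sigma$. Let $\beta(z)=ze^{-z^+}$. Then $|\beta'|\le1$ and $\beta'$ is $2$-Lipschitz. Let $\zeta=\sqrt d\,G_1/\|G\|$, so that $\mathbb E\zeta^2=1$. With $s=\|x\|/\sqrt d$,

$$(K^\sigma-I)H(x)=2\Psi(s),\qquad\Psi(s)=\mathbb E\,\beta(\sigma s\zeta+\sigma^2/2).$$

Here $|\Psi'|\le\sigma$ and $\Psi'$ is $2\sigma^2$-Lipschitz. Note that

$$s-1=\frac{H(x)}{2d}-\frac{(s-1)^2}2,\qquad(s-1)^2\le(s^2-1)^2=\frac{H(x)^2}{d^2}.$$

Taylor's formula therefore gives

$$\Big|\Psi(s)-\Psi(1)-\Psi'(1)\frac{H(x)}{2d}\Big|\le\Big(\sigma^2+\frac\sigma2\Big)\frac{H(x)^2}{d^2}.$$

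Since $\mathbb EH(G)^4=12d(d+4)$, the function $(I-K^\sigma)H$ is within $C_\delta/d$ of $\operatorname{span}\{1,H\}$ in $L^2(N_d(0,I_d))$.

We can compute its orthogonal projection onto this span exactly. The function has mean zero, and $\mathbb EH(G)^2=2d$. By (4.1), its inner product with $H$ is

$$\mathcal E^\sigma(H)=\mathbb E[4Z^2,\,Z<0]=2\mu(\sigma).$$

Hence

$$(I-K^\sigma)H=\frac{\mu(\sigma)}dH+e,\qquad\mathbb E\,e(G)=0,\qquad\|e\|_{L^2}\le\frac{C_\delta}d.$$

Take the inner product with $g$. The Cauchy–Schwarz inequality for $\mathcal E^\sigma$ and (4.6) give

$$\frac{\mu(\sigma)}d\,|\mathbb E[H(G)g(G)]|\le\Big(\sqrt{2\mu(\sigma)}+C_\delta d^{-1/2}\Big)\mathcal E^\sigma(g)^{1/2}.$$

Since $\mu(\sigma)\ge\delta$, this is (4.7) after enlarging $C_\delta$. $\square$

Put $a^\delta_\Lambda(u)=\int(\mu(le^{-u})-\delta)^+\Lambda(dl)$. Then $a_\Lambda-\delta\le a_\Lambda^\delta\le a_\Lambda$. If $\Lambda_d\to\Lambda$, then $a^\delta_{\Lambda_d}\to a^\delta_\Lambda$ pointwise, and hence locally uniformly by equicontinuity.

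**Lemma 4.3.** Let $S_d$ be rotationally invariant and let $I\subset\mathbb R$ be an interval. Let $h$ be bounded, with $\Pi(h)=0$ and $F_h$ compactly supported. For all $M\ge1$ and $\delta>0$,

$$\begin{aligned}\sqrt R\le{}&\frac d{\sqrt M}\Big\{\Big(1+\frac{C_\delta}{\sqrt d}\Big)\Big(\int\frac{4F_h^2}{\rho\,a^\delta_{\Lambda_d}}du\Big)^{1/2}+\frac{C_\delta}{\sqrt d}\Big(\int_I\frac{d\Pi}{a^\delta_{\Lambda_d}}\Big)^{1/2}\Big\}\\&+\|h_f-h\|_{L^2(\Pi)}+\Pi(I^c)^{1/2},\end{aligned}$$

where $C_\delta$ depends only on $\delta$.

*Proof.* Write $a=a^\delta_{\Lambda_d}$, and assume that both integrals are finite. Let $g$ be bounded. Apply Lemma 4.2 to $g_u$ and integrate, using (4.2), (4.3) and $\rho(u)du\le\Pi(du)$. This gives

$$\int a(u)\operatorname{Var}g_u(G)\,\Pi(du)\le3C_\delta d\,\mathcal E(g),\qquad\int a\,(\bar g')^2\rho\,du\le2d^2\Big(1+\frac{C_\delta}{\sqrt d}\Big)^2\mathcal E(g).$$

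Conditioning on $U$ and using (4.4), we have

$$\operatorname{Cov}_{P_d}(f,g)=\int F_h\bar g'\,du+\int\operatorname{Cov}(f_u(G),g_u(G))\,\Pi(du)+\Pi((h_f-h)\bar g).$$

We bound each term by the Cauchy–Schwarz inequality. The first term and the part of the second term over $I$ are, in absolute value, at most

$$\sqrt2\,d\Big(1+\frac{C_\delta}{\sqrt d}\Big)\Big(\int\frac{F_h^2}{\rho a}du\Big)^{1/2}\mathcal E(g)^{1/2}\quad\text{and}\quad\Big(3C_\delta d\int_I\frac{d\Pi}a\Big)^{1/2}\mathcal E(g)^{1/2}.$$

Both $\int\operatorname{Var}g_u(G)\,\Pi(du)$ and $\operatorname{Var}_\Pi\bar g$ are at most $\operatorname{Var}_{P_d}g$. So the remaining terms are at most

$$\big\{\Pi(I^c)^{1/2}+\|h_f-h\|_{L^2(\Pi)}\big\}(\operatorname{Var}_{P_d}g)^{1/2}.$$

Lemma B.1(b) completes the proof. $\square$

*Proof of Proposition 3.1.* (a) Let $L$ be the lower limit, and assume $L<\infty$. In Lemma 4.1, multiply the first factor by $M_d/d^2$ and divide the second factor by the same number. Passing to the limit along a suitable subsequence gives

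$$4\Big(\int F\varphi\,du\Big)^2\le L\int\varphi^2a_\Lambda\,d\Pi\qquad(\varphi\in C_c(\mathbb R)).$$

Lemma C.2 yields $V(f,\Lambda)\le L$.

(b) Let $M_d/d^2\to t\in(0,\infty]$. Let $h$ be as in Lemma 4.3, with $\int F_h^2/\rho<\infty$. Apply that lemma with a compact $I$. Let $d\to\infty$, then $\delta\to0$, then $I\uparrow\mathbb R$. Since $a_\Lambda$ is bounded away from zero on compact sets,

$$\limsup_{d\to\infty}R_d(f,S_d,M_d)^{1/2}\le\Big(\frac1t\int\frac{4F_h^2}{\rho\,a_\Lambda}du\Big)^{1/2}+\|h_f-h\|_{L^2(\Pi)}.\tag{4.8}$$

If $V(f,\Lambda)<\infty$, we may take for $h$ the approximations of $h_f$ given by Lemma C.3. The claim follows. $\square$

### 4.2 Proof of Theorem 3.1

For the lower bound, choose $S_d$ whose error is within $1/M_d$ of the infimum. Take a subsequence along which the lower limit is attained and $\Lambda_d$ converges. Proposition 3.1(a), whose proof applies equally to subsequences, shows that the lower limit is at least $V^*(f)$.

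It remains to construct $S_d^*$ when $V^*(f)<\infty$. Fix $\epsilon\in(0,1)$ and a probability measure $\Lambda$ with $V(f,\Lambda)\le V^*(f)+\epsilon$. For $n\in\mathbb Z$ put

$$m_n=\int_n^{n+1}w\,du+\Pi([n,n+1)).$$

We claim that $\sum_n\sqrt{m_n}<\infty$. The moment condition and the Cauchy–Schwarz inequality with weights $(1+|n|)^p$ give $\sum_n\Pi([n,n+1))^{1/2}<\infty$. Since $e^{2u}a_\Lambda(u)$ is nondecreasing, $\sup_{[n,n+1]}a_\Lambda\le e^4\int_{n+1}^{n+2}a_\Lambda$. Therefore

$$\sum_n\Big(\int_n^{n+1}w\Big)^{1/2}\le\Big(\int\frac w{a_\Lambda}\Big)^{1/2}\Big(\sum_n\sup_{[n,n+1]}a_\Lambda\Big)^{1/2}\le e^2V(f,\Lambda)^{1/2},$$

which proves the claim.

Let $\Lambda^0$ be the probability measure proportional to $\sum_n\sqrt{m_n}\,\delta_{e^n}$. Put $\Lambda^\epsilon=(1-\epsilon)\Lambda+\epsilon\Lambda^0$ and $S_d=S_d[\Lambda^\epsilon]$. For large $d$, we have $\|G\|/\sqrt d\in[1/2,2]$ with probability at least $1/2$. Also $\mu$ is bounded away from zero on $[1/(2e),2]$. So there is $c>0$ such that, for all small $\delta$ and all large $d$,

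$$a^\delta_{\Lambda_d}(u)\ge c\,\epsilon\sqrt{m_n}\qquad(u\in[n,n+1),\ n\in\mathbb Z).$$

Consequently $\int d\Pi/a^\delta_{\Lambda_d}$ is bounded, and the functions $w/a^\delta_{\Lambda_d}$ have a common integrable majorant.

Apply Lemma 4.3 with $I=\mathbb R$, and let $h\to h_f$ as in Lemma C.3 while $d$ and $M$ stay fixed. We obtain

$$\sup_{M\ge1}\frac{\sqrt{MR}}d\le\Big(1+\frac{C_\delta}{\sqrt d}\Big)\Big(\int\frac w{a^\delta_{\Lambda_d}}\Big)^{1/2}+\frac{C_\delta}{\sqrt d}\Big(\int\frac{d\Pi}{a^\delta_{\Lambda_d}}\Big)^{1/2}.$$

Let $d\to\infty$ and then $\delta\to0$. By dominated convergence,

$$\limsup_{d\to\infty}\ \sup_{M\ge1}\frac M{d^2}R_d(f,S_d[\Lambda^\epsilon],M)\le V(f,\Lambda^\epsilon)\le\frac{V^*(f)+\epsilon}{1-\epsilon}.$$

Take $S_d^*=S_d[\Lambda^{\epsilon_d}]$, where $\epsilon_d\to0$ is chosen by a diagonal argument. Together with the lower bound, this proves both statements. $\square$

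### 4.3 Proof of Theorem 3.2

We first prove sufficiency in (b) and (c). Let Assumption 1 hold, let $S_d$ be rotationally invariant, and suppose that $0$ is not a limit point of $\Lambda_d$. The sequence $S_d[\delta_1]$ is an example. By rotational invariance, the choice of coordinates in Definition 1 is irrelevant. By passing to subsequences, we may assume $\Lambda_d\to\Lambda\ne0$.

Take a compact interval $I$ with $\Pi(I)>1-\epsilon$ and $\int_I1/\rho<\infty$. Put $h=(h_f-b)1_I$, where the constant $b$ makes $\Pi(h)=0$. Then $F_h$ is bounded and vanishes outside $I$, and $\|h_f-h\|_{L^2(\Pi)}\to0$ as $\epsilon\to0$. Now (4.8) with $t=\infty$ gives weak consistency with rate $d^2$.

For the remaining claims, take $f(x)=\min\{x^2,1\}$ on $\mathbb R$, so that $\bar f$ is strictly increasing. Let $s<s'$ satisfy $\Pi((-\infty,s])>0$ and $\Pi([s',\infty))>0$. Such points exist because $Q$ is not a point mass. With an independent copy $U'$ of $U$, for $u\in(s,s')$ we have

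$$F(u)=\mathbb E[\bar f(U)-\bar f(U'),\ U'\le u<U]\ge\kappa,$$

where $\kappa=\{\bar f(s')-\bar f(s)\}\,\Pi((-\infty,s])\,\Pi([s',\infty))>0$. For any probability density $\varphi\in C_c((s,s'))$, Lemma 4.1 gives

$$R+\frac1M\ge\frac{\kappa^2-\epsilon_d}{1+\frac M{4d^2}\big(\int a_{\Lambda_d}\varphi^2d\Pi+\epsilon_d\big)}.\tag{4.9}$$

Suppose that $T_d/d^2\to0$ along a subsequence, and take $M_d=\lceil d\sqrt{T_d+1}\rceil$ on that subsequence. Then $M_d/T_d\to\infty$ and $M_d/d^2\to0$. By (4.9), the error does not tend to zero. This proves (a).

Next suppose that, along a subsequence, for each $n\in\mathbb N$ there is such a $\varphi$ with

$$\limsup_d\int a_{\Lambda_d}\varphi^2\,d\Pi\le1/n.\tag{4.10}$$

By (4.9), $R_d(f,S_d,nd^2)\ge\kappa^2/2$ for all large $d$ in the subsequence. A diagonal argument gives $n_d\to\infty$ with the same bound, so the rate $d^2$ fails.

Condition (4.10) holds if $\Lambda_d\to0$ along the subsequence. This proves necessity in (c).

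Finally, suppose that Assumption 1 fails for some $\epsilon<1$. Choose $s$ and $s'$ to be quantiles of $\Pi$ of orders $\epsilon/3$ and $1-\epsilon/3$. Then $\Pi([s,s'])>1-\epsilon$, so $\int_s^{s'}1/\rho=\infty$. By Lemma C.2, the ratio $(\int\varphi\,du)^2/\int\varphi^2d\Pi$ is unbounded on $C_c((s,s'))$. Taking absolute values and normalizing, we obtain probability densities with arbitrarily small $\int\varphi^2d\Pi$. Since $a_{\Lambda_d}<3$, (4.10) holds for every sequence $S_d$. This proves necessity in (b). $\square$

### 4.4 Proof of Proposition 3.2

By Fatou's lemma, $V(f,\cdot)$ is lower semicontinuous on the compact set $\mathcal M$, so a minimizer $\Lambda^*$ exists. It has mass one, because $V(f,c\Lambda)=V(f,\Lambda)/c$. By strict convexity of $a\mapsto1/a$, two minimizers have the same $a_\Lambda$ almost everywhere on $\{w>0\}$. This set has positive measure, so Lemma 2.1(c) gives uniqueness.

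Write $a=a_{\Lambda^*}$ and $\mu_l(u)=\mu(le^{-u})$. Comparison with $(\Lambda^*+\epsilon\delta_l)/(1+\epsilon)$ gives $\int w/(a+\epsilon\mu_l)\ge V^*(f)/(1+\epsilon)$. Subtracting this from $\int w/a=V^*(f)$ and dividing by $\epsilon$, we get

$$\int\frac{w\mu_l}{a(a+\epsilon\mu_l)}\,du\le\frac{V^*(f)}{1+\epsilon}.$$

Monotone convergence yields (3.1). The $\Lambda^*$-integral of the left-hand side of (3.1) equals $V^*(f)$, so equality holds $\Lambda^*$-almost everywhere.

Conversely, let $\Lambda$ satisfy (3.1) and let $\Lambda'\in\mathcal M$. The inequality $1/a_{\Lambda'}\ge2/a_\Lambda-a_{\Lambda'}/a_\Lambda^2$ gives $V(f,\Lambda')\ge V(f,\Lambda)$. Hence $\Lambda=\Lambda^*$.

For the last statement, Proposition 3.1(a) shows that every limit point of $\Lambda_d$ is a minimizer. Thus $\Lambda_d\to\Lambda^*$ vaguely, and also weakly because $\Lambda^*$ has mass one. $\square$

### 4.5 Proof of Theorems 3.3 and 3.4

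*Proof of Theorem 3.3.* By Assumption 2, $\rho(u)\asymp e^{-\nu u}$ as $u\to\infty$, and $\rho(u)\le Ce^{-\min\{2,\nu\}|u|}$ on $\mathbb R$. In particular the moment condition of Theorem 3.1 holds. For small $y$, monotonicity gives $Q((0,y])\le yq(y)$. Hence, for all $u$,

$$|F(u)|\le2\min\{\Pi((-\infty,u]),\,\Pi((u,\infty))\}\le C\rho(u).$$

So $w\le C\rho$. It follows that $V(f,\Lambda)<\infty$ for $\Lambda\propto\sum_ne^{-b|n|}\delta_{e^n}$ with $0<b<\min\{2,\nu\}$. By (3.2), there is $u_0$ such that

$$w(u)\asymp e^{-\nu u}\qquad(u\ge u_0).\tag{4.11}$$

Therefore $0<V^*(f)<\infty$.

Write $V^*=V^*(f)$, $a=a_{\Lambda^*}$, $v=w/a^2$ and $\psi(l)=\int\mu(le^{-u})v(u)\,du$. By Proposition 3.2, $\psi\le V^*$, and $\Lambda^*$ is carried by $\{\psi=V^*\}$. By (2.1), $\mu(l\sigma)/\mu(\sigma)\to0$ as $l\to\infty$, uniformly for $\sigma$ bounded away from zero. Since $\psi(1)<\infty$, for each fixed $u_1$ we have

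$$\int_{-\infty}^{u_1}\mu(le^{-u})v(u)\,du\to0\qquad(l\to\infty).\tag{4.12}$$

(a) We bound $a$ from below, then bound the tail of $\Lambda^*$ from above, and then combine the two bounds.

Let $s\ge u_1:=u_0+1$. For $u\in[s-1,s]$ we have $a(u)\le e^2a(s)$. Hence $V^*\ge\psi(e^s)\ge c\,e^{-\nu s}/a(s)^2$. This shows that

$$a(s)\ge c\,e^{-\nu s/2}\quad\text{and}\quad v(s)\le C\qquad(s\ge u_1).\tag{4.13}$$

Recall that $\int\mu(e^x)\,dx=1$. By (4.12) and (4.13), there is $b>0$ such that, for all large $s$, the region $|u-s|>b$ contributes less than $V^*/2$ to $\psi(e^s)$. Suppose that $s$ is large and $\psi(e^s)=V^*$. Then $v(u)\ge V^*/2$ for some $u$ with $|u-s|\le b$. For this $u$,

$$\Lambda^*([e^{s-1},e^{s+1}])\min_{|x|\le b+1}\mu(e^x)\le a(u)\le\Big(\frac{2w(u)}{V^*}\Big)^{1/2}\le Ce^{-\nu s/2}.$$

Every interval $[e^n,e^{n+1}]$ of positive $\Lambda^*$-mass contains a point where $\psi=V^*$. Summing over $n$, and enlarging $C$ to cover small $l$, we obtain $\Lambda^*((l,\infty))\le Cl^{-\nu/2}$ for all $l>0$.

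Since $\nu<4$, this implies $\int_{(0,l]}x^2\Lambda^*(dx)\le Cl^{2-\nu/2}$. For $A\ge1$ and large $l$, (4.13) and (2.1) now give

$$c\,(Al)^{-\nu/2}\le a(\log(Al))\le CA^{-2}l^{-\nu/2}+3\Lambda^*((l,\infty)).$$

Fix $A$ so large that $CA^{-2}\le cA^{-\nu/2}/2$. The lower bound in (a) follows.

(b) If $v(u)\to0$ as $u\to\infty$, then (4.12) gives $\psi(l)\to0$ as $l\to\infty$, so $\Lambda^*$ has bounded support. By (4.11),

$$v(u)\asymp\frac{e^{(4-\nu)u}}{\{e^{2u}a(u)\}^2}\quad(u\ge u_0),\qquad e^{2u}a(u)\uparrow\int l^2\Lambda^*(dl).$$

If $\nu=4$ and the second moment were infinite, we would have $v\to0$ and hence bounded support. This is a contradiction.

(c) If $\nu>4$, the same display gives $v\to0$. So $\psi(l)\to0$ as $l\to\infty$, and the support is bounded.

Discreteness follows from analyticity, by an argument familiar from Smith [1971]. Let $l$ be complex, with $|\arg l|<\pi/6$ and $l_0\le|l|\le l_1$. Lemma 2.1(a) and (b) give $|\mu(le^{-u})|\le C\mu(l_0e^{-u}/2)$, which is integrable against $v$. Thus $\psi$ is holomorphic in the sector. It is not constant, so $\{\psi=V^*\}$ has no accumulation point in $(0,\infty)$.

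For the Student distribution, it remains to exclude accumulation at $0$. If the support accumulated there, $\Lambda^*$ would charge $(0,\sqrt{\nu/2}\,]$. By (2.1), we would have $a(u)\ge c\,e^{-2u}\exp(-\nu e^{-2u}/8)$. Since $w\le C\rho$ and $\rho(u)\propto e^{-\nu u}\exp(-\nu e^{-2u}/2)$,

$$\psi(l)\le l^2\int e^{-2u}v(u)\,du\le Cl^2\int e^{(2-\nu)u}\exp(-\nu e^{-2u}/4)\,du\le Cl^2.$$

Then $\psi<V^*$ near $0$, a contradiction. $\square$

*Proof of Theorem 3.4.* Choose $\Sigma_d$ whose error is within $1/M_d$ of the infimum over $\Sigma$. Take a subsequence along which the lower limit of the ratio is attained, the length distributions converge to some $\Lambda$, and $\operatorname{tr}\Sigma_d$ converges in $[0,\infty]$.

If the traces are bounded, then $\int l^2\Lambda(dl)<\infty$. If they tend to infinity, then

$$\mathbb E\,e^{-\|W\|^2/2}=\det(I_d+\Sigma_d)^{-1/2}\le(1+\operatorname{tr}\Sigma_d)^{-1/2}\to0,$$

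so $\Lambda=0$. In both cases $\Lambda$ has a finite second moment. By Theorem 3.3(a), $\Lambda\ne\Lambda^*$, and uniqueness gives $V(f,\Lambda)>V^*(f)$. If $\nu\le2$, then $a_\Lambda(u)\le Ce^{-2u}$ and (4.11) give $V(f,\Lambda)=\infty$. Apply Proposition 3.1(a) to the numerator and Theorem 3.1 to the denominator. $\square$

## A Properties of the function $\mu$

*Proof of Lemma 2.1.* Let $\phi$ be the standard normal density. Then

$$\mu(\sigma)=2\sigma^2\,\mathbb E[\{(\xi-\sigma/2)^+\}^2]=2\sigma^2e^{-\sigma^2/8}\int_0^\infty x^2e^{-\sigma x/2}\phi(x)\,dx.$$

This gives the monotonicity, the limit at $0$ and the upper bound in (2.1). The lower bound follows from $\sigma x/2\le\sigma^2/8+x^2/2$. The last expression is entire in $\sigma$. It gives (b), because $\operatorname{Re}z\ge0$ and $\operatorname{Re}z^2\ge|z|^2/2$ in the sector.

For $\operatorname{Re}z=0$, Fubini's theorem gives

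$$\int_0^\infty\mu(\sigma)\sigma^{z-1}d\sigma=2^{z+2}\,\mathrm B(z+2,3)\,\mathbb E|\xi|^{z+4}.$$

This equals $1$ at $z=0$. It never vanishes, since $\mathbb E|\xi|^s=2^{s/2}\Gamma((s+1)/2)/\sqrt\pi$.

For (c), note that $a_\Lambda$ and $a_{\Lambda'}$ are real analytic by (b), so they agree everywhere. The function $a_\Lambda$ is the convolution of $u\mapsto\mu(e^{-u})$ with the image of $\Lambda$ under the logarithm. We have just shown that the Fourier transform of this kernel has no zeros. Hence $\Lambda=\Lambda'$. $\square$

## B Some properties of reversible chains

**Lemma B.1.** Let $K$ be a reversible Markov kernel with Dirichlet form $\mathcal E$. Let $f$ be bounded, and let $R$ be the variance of the stationary average of $f$ over $M$ steps.

(a) For every bounded $g$,
$$\operatorname{Cov}(f,g)^2\le\Big(R+\frac{\operatorname{Var}f}M\Big)\Big(\operatorname{Var}g+\frac M2\mathcal E(g)\Big).$$

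(b) If $|\operatorname{Cov}(f,g)|\le A\,\mathcal E(g)^{1/2}+B(\operatorname{Var}g)^{1/2}$ for every bounded $g$, then $\sqrt R\le A\sqrt{2/M}+B$.

*Proof.* Assume that $f$ and $g$ are centred. In $L^2$ of the invariant law, $MR=\langle f,\tau(K)f\rangle$, where $\tau(\lambda)=1+2\sum_{j=1}^{M-1}(1-j/M)\lambda^j$. For $\lambda\in[-1,1)$ and $x=1-\lambda$,

$$x\,\tau(\lambda)=1+\lambda-2\lambda\,\frac{1-\lambda^M}{Mx}.\tag{B.1}$$

(a) We claim that $\lambda(1-\lambda^M)\le2Mx/(2+Mx)$. This is trivial for $\lambda\le0$. For $\lambda>0$, it follows from $\lambda^M\ge e^{-Mx/\lambda}$ and from $1-e^{-z}\le2z/(2+z)$ for $z\ge0$. Inserting the claim into (B.1) gives $\tau(\lambda)+1\ge M/(1+Mx/2)$, which also holds at $\lambda=1$. By the spectral theorem,

$$R+\frac{\operatorname{Var}f}M\ge\Big\langle f,\Big\{I+\frac M2(I-K)\Big\}^{-1}f\Big\rangle.$$

The Cauchy–Schwarz inequality gives (a).

(b) The fraction in (B.1) lies in $[0,1]$, so $0\le x\tau\le2$. Also $\tau\le M$. The bounded function $g=\tau(K)f/M$ therefore satisfies $\operatorname{Cov}(f,g)=R$, $\operatorname{Var}g\le R$ and $\mathcal E(g)\le2R/M$. Apply the hypothesis to this $g$. $\square$

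## C Proof of technical lemmas

**Lemma C.1.** For each compact $J\subset(0,\infty)$ there is $C_J$ such that $\operatorname{Var}g(G)\le C_J\,d\,\mathcal E^\sigma(g)$ for all $d$, all $\sigma\in J$ and all bounded $g$.

*Proof.* We first prove a Poincaré inequality in $\mathbb R^3$, by the Lyapunov argument of Bakry et al. [2008]. Let $\gamma=N_3(0,I_3)$, and let $W,W_1,W_2,\dots$ be independent and uniform on the sphere of radius $\sigma$. All constants depend only on $J$.

Put $L(x)=e^{\|x\|}$ and $D=\|x+W\|-\|x\|$. We have $D\le\langle x,W\rangle/\|x\|+\sigma^2/(2\|x\|)$, and the first term is uniform on $[-\sigma,\sigma]$. Hence $\mathbb P(D\le-\sigma/4)\ge1/4$ when $\|x\|\ge2\sigma$. A move with $D>0$ is accepted with probability at most $e^{-\|x\|D}$. Thus, for $\|x\|\ge2\sigma$,

$$1-\frac{K^\sigma L(x)}{L(x)}\ge\frac{1-e^{-\sigma/4}}4-\frac{e^\sigma}{\|x\|}.$$

Also $K^\sigma L\le e^\sigma L$ everywhere. So $1-K^\sigma L/L\ge c-C1_B$ for a fixed ball $B$.

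For the stationary chain,

$$2g(X_0)g(X_1)\le g(X_0)^2\frac{L(X_1)}{L(X_0)}+g(X_1)^2\frac{L(X_0)}{L(X_1)}.$$

Taking expectations and using reversibility, we obtain

$$\mathcal E^\sigma(g)\ge\int g^2\Big(1-\frac{K^\sigma L}L\Big)d\gamma\ge c\int g^2d\gamma-C\int_Bg^2dx.\tag{C.1}$$

The sum $W_1+W_2$ has density $(8\pi\sigma^2\|x\|)^{-1}$ on $\{\|x\|<2\sigma\}$. Hence, for a fixed even $n$, the density of $W_1+\dots+W_n$ is bounded below on $B-B$, uniformly in $\sigma\in J$. Subtract a constant from $g$ so that $\int_Bg\,dx=0$. For a larger fixed ball $B'$, telescoping gives

$$\begin{aligned}\int_Bg^2dx&=\frac1{2|B|}\iint_{B\times B}\{g(y)-g(x)\}^2dx\,dy\\&\le C\int_B\mathbb E\{g(x+W_1+\dots+W_n)-g(x)\}^2dx\\&\le Cn^2\int_{B'}\mathbb E\{g(x+W)-g(x)\}^2dx\le C\,\mathcal E^\sigma(g).\end{aligned}$$

The last step uses that the normal density is bounded below on compact sets. With (C.1), we get $\operatorname{Var}_\gamma g\le C_J\mathcal E^\sigma(g)$.

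Now return to $\mathbb R^d$. Let $\mathcal E_i$ be the Dirichlet form for increments uniform on the sphere of radius $\sigma$ in the coordinates $i,i+1,i+2$ (mod $d$). Apply the three-dimensional inequality conditionally on the other coordinates. Further conditioning reduces the expected conditional variance, so

$$\mathbb E\operatorname{Var}(g(G)\mid G_j,\ j\ne i)\le C_J\,\mathcal E_i(g).$$

The Efron–Stein inequality (Boucheron et al. [2013], Theorem 3.1) states that the sum over $i$ of the left-hand sides is at least $\operatorname{Var}g(G)$. Apply this to $g\circ O$ for an orthogonal matrix $O$, which gives $\operatorname{Var}g(G)\le C_J\sum_i\mathcal E_i(g\circ O)$. The Haar average of each $\mathcal E_i(g\circ O)$ is $\mathcal E^\sigma(g)$, and the lemma follows. $\square$

**Lemma C.2.** Let $m$ be a finite measure on an open interval $I$, and let $m'$ be the density of its absolutely continuous part. Let $b$ be bounded and measurable. If $(\int b\varphi\,du)^2\le L\int\varphi^2dm$ for all $\varphi\in C_c(I)$, then $\int_Ib^2/m'\,du\le L$.

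*Proof.* By the Riesz representation theorem, there is $\theta\in L^2(m)$ with $\int\theta^2dm\le L$ and $b(u)\,du=\theta(u)\,m(du)$. Comparing absolutely continuous parts gives $b=\theta m'$ almost everywhere. Hence $\int b^2/m'\,du=\int\theta^2m'\,du\le L$. $\square$

**Lemma C.3.** Let $h$ be bounded with $\Pi(h)=0$. There are bounded functions $h_n\to h$ in $L^2(\Pi)$ such that $\Pi(h_n)=0$, $F_{h_n}$ has compact support, and $|F_{h_n}|\le|F_h|$.

*Proof.* Put $F_n=\operatorname{sgn}(F_h)(|F_h|-1/n)^+$. This function is right-continuous, and it has compact support because $F_h(\pm\infty)=0$. For $s<t$,

$$|F_n(t)-F_n(s)|\le|F_h(t)-F_h(s)|\le\int_{(s,t]}|h|\,d\Pi.$$

So $-dF_n=h_n\,d\Pi$ for some $h_n$ with $|h_n|\le|h|$. Then $\Pi(h_n)=0$ and $F_{h_n}=F_n\to F_h$ uniformly. Indicators of half-lines span a dense subspace of $L^2(\Pi)$, so $h_n\to h$ weakly. Since $\|h_n\|_{L^2(\Pi)}\le\|h\|_{L^2(\Pi)}$, the convergence is strong. $\square$

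## References

C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 34, 2024. arXiv:2211.08959.

D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 13:60–66, 2008.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Caracciolo, A. Pelissetto, and A. D. Sokal. A general limitation on Monte Carlo algorithms of Metropolis type. *Phys. Rev. Lett.*, 72:179–182, 1994.

R. Ge, H. Lee, and A. Risteski. Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793, 2018.

S. Grazzi, S. Livingstone, and L. Riou-Durand. On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710, 2026.

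S. F. Jarner and G. O. Roberts. Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scand. J. Statist.*, 34:781–815, 2007.

K. Kamatani. Rate optimality of random walk Metropolis algorithm in high-dimension with heavy-tailed target distribution. arXiv:1406.5392, 2014. Statement numbers refer to the version that contains the diffusion limits.

K. Kamatani. Random walk Metropolis algorithm in high dimension with non-Gaussian target distributions. *Stochastic Process. Appl.*, 130:297–327, 2020.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 104:1–19, 1986.

P. Neal and G. Roberts. Optimal scaling of random walk Metropolis algorithms with non-Gaussian proposals. *Methodol. Comput. Appl. Probab.*, 13:583–601, 2011.

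Q. Qin. Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513, 2026.

G. O. Roberts, A. Gelman, and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.*, 7:110–120, 1997.

K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

C. Sherlock and G. Roberts. Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. *Bernoulli*, 15:774–798, 2009.

J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control*, 18:203–219, 1971.
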